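# The Three Learning Rates of Online Algorithms with Smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best learning exponent of the regularized online algorithm in a reproducing kernel Hilbert space for every smooth loss with positive curvature, when the target function lies in the space. The loss enters only through a number that can take three values, represented by the logistic, exponential and least square losses. For linear predictors of bounded norm, the corresponding rates are $T^{-2/3}$, $T^{-4/5}$ and $T^{-1}$, up to factors $T^{o(1)}$. No smooth loss has any other rate.

**Keywords and Phrases:** Online learning algorithm, reproducing kernel Hilbert space, exponential loss, exact learning rate, lower bound

**AMS Subject Classification Numbers:** 68T05, 62J02, 62L20.

## 1 Introduction

This paper concerns the way in which the loss function governs the speed of online learning. We first describe the setting. Let $X$ be a compact metric space and $Y\subset\mathbb R$ a compact set. Samples $(x_t,y_t)$, $1\le t\le T$, are drawn independently from a probability measure $\rho$ on $X\times Y$ with marginal $\rho_X$. A loss $V:Y\times\mathbb R\to\mathbb R_+$ defines the *generalization error* and the *target function*
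$$\mathcal E(f)=\int V(y,f(x))\,d\rho,\qquad f^*(x)=\arg\min_{v\in\mathbb R}\int_Y V(y,v)\,d\rho(y|x).$$
Primes on $V$ denote derivatives in the second variable.

Let $K$ be a Mercer kernel with $K(x,x)\le1$, let $\mathcal H_K$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$. We write $\|\cdot\|_2$ for the norm of $L^2=L^2_{\rho_X}$. The integral operator $L_K\varphi=\int\varphi(x)K_x\,d\rho_X$ satisfies $\langle L_K\varphi,g\rangle_K=\langle\varphi,g\rangle_2$ for $g\in\mathcal H_K$. Also $\|g\|_\infty\le\|g\|_K$.

The *offline regularized algorithm* uses the whole sample at once and returns
$$\arg\min_{f\in\mathcal H_K}\Big\{\frac1T\sum_{t=1}^TV(y_t,f(x_t))+\frac\lambda2\|f\|_K^2\Big\}.\tag{1.1}$$
The *online algorithm* reads each sample once:
$$f_1=0,\qquad f_{t+1}=f_t-\eta_t\big(V'(y_t,f_t(x_t))K_{x_t}+\lambda_tf_t\big).\tag{1.2}$$

Ying [19] proved convergence of (1.2), with fixed regularization, for a class containing the logistic, exponential and least square losses. He pointed out that the operator in the error recursion depends on all earlier samples, except for the least square loss. We ask what this dependence costs. For a given loss, what is the best rate of (1.2), and when does it equal the rate of (1.1)? It turns out that Ying's three smooth examples give three different answers, and that they exhaust the possibilities.

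## 2 The order of a loss and main results

**Definition 1.** *The loss $V$ is smooth if it and all its derivatives in the second variable are continuous on $Y\times\mathbb R$, if $V''>0$, and if the open interval*
$$J=\{v:\ \min_yV'(y,v)<0<\max_yV'(y,v)\}$$
*is nonempty.*

No growth condition is imposed. The last requirement says that the labels do not all favour the same prediction.

**Definition 2.** *A smooth loss has order $k=\infty$ if $V'''=0$ on $Y\times J$. It has order $k=4$ if*
$$V'''(y,v)=Q(v)\,V'(y,v)\qquad\text{on }Y\times J\tag{2.1}$$
*for some function $Q\not\equiv0$. Otherwise it has order $k=2$.*

The basic examples are the following.

1. The logistic loss $\log(1+e^{-yv})$, $y=\pm1$, has order 2. Indeed, for $v\neq0$, $V'''$ is nonzero and independent of $y$, while $V'$ takes both signs.
2. The exponential loss $e^{-yv}$ and the regression loss $\cosh(v-y)$ have order 4, with $Q=1$.
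3. The least square loss has order $\infty$.

**Lemma 1.** *Let $V$ be smooth.*

*(i) Suppose $\int V'(y,v)\,d\nu=0$ for a probability measure $\nu$ on $Y$. If $k=4$, then $\int V'''(y,v)\,d\nu=0$. If $k=\infty$, then $V^{(j)}(\cdot,v)=0$ for all $j\ge3$.*

*(ii) If $k=2$, there are $v_0\neq0$ and labels $y_\pm$ with $\pm V'(y_\pm,v_0)>0$ such that $V'''/V'$ differs at $(y_+,v_0)$ and $(y_-,v_0)$.*

*Proof.* The functions $\min_yV'$ and $\max_yV'$ are continuous and strictly increasing. Hence the point $v$ in (i) lies in $\bar J$, and at each point of $\bar J$ some label has $V'\neq0$. Thus $Q$ is locally a ratio of smooth functions, and the identities of Definition 2 extend to $\bar J$. This gives (i).

If (ii) fails, then (2.1) holds with a smooth $Q$ wherever $V'\ne0$. Each $V'(y,\cdot)$ has at most one zero, so (2.1) holds on all of $Y\times J$, and $k\neq2$. □

Fix $1/2\le\beta\le1$ and $0\le s\le1$. Let $\mathcal P(\beta,s,B)$ be the class of problems $(X,K,\rho)$ whose target function exists and which satisfy the usual regularity and capacity conditions
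$$f^*=L_K^\beta g\ \text{ with }\|g\|_2\le B,\qquad \mathcal N(\lambda):=\operatorname{tr}L_K(L_K+\lambda)^{-1}\le B\lambda^{-s}\quad(0<\lambda\le1).$$
We identify $f^*$ with its representative of least norm in $\mathcal H_K$, so that $\|f^*\|_K\le B$.

Fix any $\eta_0>0$. A *schedule* is a nonrandom choice of $\eta_t,\lambda_t\ge0$, possibly depending on $T$ and $K$, with
$$\eta_t\le\frac{\eta_0}{\log(t+1)},\qquad\eta_t\lambda_t\le1.\tag{2.2}$$
It need not be monotone. For suitable $\eta_0$, this includes the step sizes $Ct^{-\theta}$ and $CT^{-\theta}$ with any $\theta>0$.

An *online scheme* runs (1.2) with a schedule and returns a point $\hat f$ of the convex hull of $f_1,\dots,f_{T+1}$. The weights may depend on the sample. The *online exponent* is the supremum of those $\omega$ for which some online scheme satisfies
$$\lim_{T\to\infty}\ \sup_{\mathcal P(\beta,s,B)}\ \mathbb P\big\{\mathcal E(\hat f)-\mathcal E(f^*)>T^{-\omega}\big\}=0.$$
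Finally, put
$$\Lambda_k=\max\Big\{2\beta+s,\ 1+\frac{2\beta}k\Big\}.$$

**Theorem 1.** *If $V$ is smooth of order $k$ and $B$ is sufficiently large, then the online exponent equals $2\beta/\Lambda_k$. If the error is measured by $\|f_{T+1}-f^*\|_K^2$ instead, the exponent equals $(2\beta-1)/\Lambda_k$.*

The three cases are as follows.

| Order | Example | Online exponent | Equal to $\frac{2\beta}{2\beta+s}$ |
|---|---|---|---|
| $2$ | logistic | $\min\{\frac{2\beta}{2\beta+s},\frac{2\beta}{1+\beta}\}$ | if and only if $s\ge1-\beta$ |
| $4$ | exponential | $\min\{\frac{2\beta}{2\beta+s},\frac{4\beta}{2+\beta}\}$ | if and only if $s\ge1-\frac{3\beta}2$ |
| $\infty$ | least square | $\frac{2\beta}{2\beta+s}$ | always |

Theorem 1 combines two more precise statements.

**Theorem 2.** *Let $k$ be the order of the smooth loss $V$, or any integer $k\ge2$ if the order is infinite. Let $0<\alpha<1/\Lambda_k$ and*
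$$\lambda_t=\lambda=T^{-\alpha},\qquad\eta_t=\eta=\frac{(\log T)^2}{\lambda T}.$$
*Let $\bar f$ be the average of the $f_t$ with $T/2<t\le T$. Then, with probability tending to one uniformly over $\mathcal P(\beta,s,B)$,*
$$\mathcal E(\bar f)-\mathcal E(f^*)\le C\lambda^{2\beta},\qquad\|f_{T+1}-f^*\|_K^2\le C\lambda^{2\beta-1}.$$

For the converse we consider the inequalities
$$\mathcal E(f)-\mathcal E(f^*)\ge c\,T^{-2\beta/\Lambda},\qquad\|f-f^*\|_K^2\ge c\,T^{-(2\beta-1)/\Lambda}.\tag{2.3}$$

**Theorem 3.** *Let $V$ be smooth of order $k$. There are $B,c>0$ such that the following hold for all large $T$.*

*(a) Suppose $k\in\{2,4\}$ and $\Lambda:=1+2\beta/k>2\beta$. There is a problem in $\mathcal P(\beta,0,B)$, with the linear kernel on the unit ball of $\mathbb R^3$, which has the following property. For every schedule, with probability at least $1/2$, every $f$ in the convex hull of $f_1,\dots,f_{T+1}$ satisfies (2.3).*

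*(b) Let $\Lambda=2\beta+s$. For every estimator $f$ there is a problem in $\mathcal P(\beta,s,B)$ on which (2.3) holds with probability at least $1/4$.*

Theorem 2 is proved in Section 3 and Theorem 3 in Section 4. Theorem 1 follows by letting $\alpha\uparrow1/\Lambda_k$, and also $k\to\infty$ for a loss of infinite order. For the lower bound we use (a) when $1+2\beta/k>2\beta+s$, and (b) otherwise. The problem in (a) does not depend on the schedule, so knowing $\rho$ when choosing the schedule does not help.

**Corollary 1.** *Consider the linear kernel on the unit ball of $\mathbb R^d$, with $d\ge3$ fixed, and linear target functions whose norm is at most a sufficiently large constant. The online exponent of a smooth loss is $2/3$, $4/5$ or $1$, according as its order is $2$, $4$ or $\infty$.*

*Proof.* These problems have $\beta=1/2$ and $\mathcal N(\lambda)\le d$. Apply Theorem 2 with $s=0$, and Theorem 3(a). For $k=\infty$ use Theorem 3(b), whose proof for $s=0$ uses a kernel of rank two. □

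We now compare these results with earlier work. For the least square loss, (1.2) and its unregularized form were studied in [16, 17, 20], and capacity dependent optimal rates were obtained in [7]. The last row of the table is therefore known for that loss. Theorem 3(b) is the classical minimax bound (compare [5]), adapted to $V$.

For general losses, the estimates in [19, 21] do not use the capacity. For the exponential loss, [19] requires step sizes that are exponentially small in $1/\lambda$, whereas Theorem 2 allows polynomial ones. In [2], averaged online logistic regression is shown to have rate $T^{-1/2}$, with an improvement that depends on the least eigenvalue of the Hessian.

In [14], the authors show that (1.1) has exponent $2\beta/(2\beta+s)$ for $1/2<\beta\le1$ and $s>0$, with the two conditions phrased through the Hessian. Their self-concordant losses include the three losses in the table. The gaps in the table are thus gaps between online and offline learning. Fast one-pass rates for non-quadratic losses have been obtained by changing the iteration, through quadratic approximation [3], truncated kernels [4] or proximal steps [6]. Theorem 3 shows that some change is needed.

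The bias of order $\eta$ caused by a non-quadratic loss is known [3, 8], and in [10] such a bias yields lower bounds for federated averaging. The first row of the table is the rate this bias suggests, and we prove it because the classification requires it. Our main contribution is the class of order 4, its exact rate, and the fact that nothing lies between this class and the quadratic losses. The proofs borrow the expansion around a linear recursion from [1, 15], perturbed Lyapunov functions from [12], and the drift argument of [11].

Our results do not cover targets outside $\mathcal H_K$, data dependent step sizes, or the $q$-norm hinge losses of [19], which are not smooth.

## 3 Convergence Rate Analysis

In this section we prove Theorem 2. The iterates fluctuate by about $\sqrt\eta$ at each point. For a loss of order 4, the first nonlinear term is cubic, of size $\eta^{3/2}$, but its mean is only $O(\eta^2)$. The main task is to show that only this mean matters.

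Throughout, $T$ is large and all estimates are uniform over $\mathcal P(\beta,s,B)$. Put $\tau=\eta T=(\log T)^2/\lambda$ and $\ell=\sqrt\eta\log T$. Since $\alpha<1/\Lambda_k$, there is $\epsilon>0$ with
$$\eta^k+\lambda^4+\mathcal N(\lambda)/T\le T^{-\epsilon}\lambda^{2\beta}.\tag{3.1}$$

Let $[w]$ be the nearest point to $w$ in $[-B-2,B+2]$. We study the *clipped* iteration, in which the argument $f_t(x_t)$ of $V'$ in (1.2) is replaced by $f^*(x_t)+[e_t(x_t)]$, where $e_t=f_t-f^*$. At the end we show that the clipping is inactive with high probability.

Choose $m,M$ with $0<m\le V''\le M$ on $Y\times[-2B-2,2B+2]$, and set
$$\phi_x(w)=\int V'(y,f^*(x)+[w])\,d\rho(y|x),\qquad h(x)=\phi_x'(0)\in[m,M].$$
Since $\phi_x(0)=0$, Lemma 1(i) and Taylor's formula give
$$|\phi_x(w)-h(x)w-h_3(x)w^3|\le C|w|^k\qquad(w\in\mathbb R).\tag{3.2}$$
Here $h_3(x)=\phi_x'''(0)/6$ if the order is 4, and $h_3=0$ otherwise. Writing $\phi(e)$ for the function $x\mapsto\phi_x(e(x))$, we have
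$$e_{t+1}=e_t-\eta\big(L_K\phi(e_t)+\lambda(e_t+f^*)+M_t(e_t)\big),\tag{3.3}$$
where
$$M_t(e)=V'(y_t,f^*(x_t)+[e(x_t)])K_{x_t}-L_K\phi(e).$$
Both $M_t(e_t)$ and $M_t(0)$ are martingale differences of bounded norm. Their inner products with a fixed $\varphi\in\mathcal H_K$ have conditional variance at most $C\|\varphi\|_2^2$.

Define $Hg=L_K(hg)$ and $P=I-\eta(H+\lambda)$ on $\mathcal H_K$. Then $mL_K\le H\le ML_K$ and $0\le P\le I$. In particular $\operatorname{tr}H(H+\lambda)^{-1}\le C\mathcal N(\lambda)$. Put $G_n(x,x')=\langle P^nK_x,K_{x'}\rangle_K$.

**Lemma 2.** *For $g\in\mathcal H_K$,*
$$\eta\sum_{n\ge0}\|P^ng\|_2^2\le C\langle H(H+\lambda)^{-1}g,g\rangle_K\le C\|g\|_K^2.\tag{3.4}$$
*The integral operators on $L^2$ with kernels $G_n(x,x')$ and $G_n(x,x')^2$ have norm at most $C/(1+\eta n)$.*

*Proof.* We have $m\|g\|_2^2\le\langle Hg,g\rangle_K$. The spectral theorem for $H$ then gives (3.4), and also
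$$\|P^{n/2}g\|_2^2\le\frac{C\|g\|_K^2}{1+\eta n}.$$
The first integral operator is the product of $P^{n/2}:\mathcal H_K\to L^2$ with its adjoint. The second has a symmetric nonnegative kernel whose row integrals are $\|P^nK_x\|_2^2\le C/(1+\eta n)$, so Schur's test applies. □

For a sequence $U=(U_j)$ in $\mathcal H_K$, let $(\mathcal LU)_t=-\eta\sum_{j<t}P^{t-1-j}U_j$. Let $F$ be the odd function with $F'(v)=3\min\{v^2,\ell^2\}$, so that $F(v)=v^3$ for $|v|\le\ell$. Define
$$\xi=\mathcal L\big(M_j(0)\big)_j,\qquad\zeta=\mathcal L\big(M_j(e_j)\big)_j,$$
$$\psi_j=h_3\cdot\big(F(\xi_j)-\mathbb EF(\xi_j)\big),\qquad\chi=\mathcal L\big(L_K\psi_j\big)_j,\qquad u=\zeta+\chi.$$
Thus $\zeta$ is the linear response to the noise, and $\chi$ is the response to the centred cubic term. The next lemma is the key estimate.

**Lemma 3.** *Let $\varphi_1,\dots,\varphi_T\in L^2$ be nonrandom and put $\|\varphi\|_*^2=\eta\sum_j\|\varphi_j\|_2^2$. Then $Z=\eta\sum_j\langle\varphi_j,\psi_j\rangle_2$ is a sum of martingale differences bounded by $\eta\|\varphi\|_*$, whose conditional variances sum to at most $\eta^2\|\varphi\|_*^2$.*

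*Proof.* With $\varepsilon_i=V'(y_i,f^*(x_i))$ we have
$$\xi_j=-\eta\sum_{i<j}\varepsilon_iG_{j-1-i}(x_i,\cdot).$$
Let $\xi_j^{(i)}$ be this sum without its $i$-th term. Let $Z^{(i)}$ be obtained from $Z$ by substituting $\xi^{(i)}$ for $\xi$, with the centring constants unchanged, and put $\Delta_i=Z-Z^{(i)}$.

The variable $Z$ has mean zero, and $Z^{(i)}$ does not involve the $i$-th sample. Hence the $i$-th difference of the Doob martingale of $Z$ equals that of $\Delta_i$. It suffices to bound $|\Delta_i|$, and the mean square of $\Delta_i$ over the $i$-th sample, uniformly in the other samples.

By $|F'|\le3\ell^2$, the Cauchy–Schwarz inequality and (3.4),
$$|\Delta_i|\le C\eta\ell^2\sum_{j>i}\eta\|\varphi_j\|_2\|P^{j-1-i}K_{x_i}\|_2\le C\eta\ell^2\|\varphi\|_*.$$
Since $F'$ is $6\ell$-Lipschitz, Taylor's formula gives, with $n=j-1-i$,
$$|\Delta_i|\le C\eta^2\sum_{j>i}\Big(\Big|\int G_n(x_i,\cdot)\,\varphi_jh_3F'(\xi_j^{(i)})\,d\rho_X\Big|+\eta\ell\int G_n(x_i,\cdot)^2|\varphi_j|\,d\rho_X\Big).$$
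The functions on which the two kernels act do not depend on $x_i$. By Lemma 2 and $\eta\le\ell$, the root mean square of $\Delta_i$ over the $i$-th sample is at most
$$C\eta\ell^2\sum_{j>i}\frac{\eta\|\varphi_j\|_2}{1+\eta(j-1-i)}.$$
By Young's convolution inequality, the squares of these numbers sum to at most $C\eta\ell^4(\log T)^2\|\varphi\|_*^2$. The lemma follows because $\eta(\log T)^6\to0$. □

We use Freedman's inequality [9] in the following form. If martingale differences are bounded by $b$ and their conditional variances sum to at most $V_0$, then their sum exceeds $v$ in absolute value with probability at most $2\exp\{-v^2/(2V_0+2bv)\}$. Bars denote averages over $T/2<t\le T$.

**Lemma 4.** *For fixed $x$ and $t$, each of $\xi_t(x),\zeta_t(x),\chi_t(x)$ has $p$-th absolute moment at most $C_p\eta^{p/2}$, and exceeds $\ell$ in absolute value with probability at most $2e^{-c(\log T)^2}$. Moreover,*
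$$\mathbb E\chi_t(x)^2\le C\eta^2,\qquad|\mathbb EF(\xi_t(x))|\le C\eta^2,\tag{3.5}$$
$$\mathbb E\big(\|\bar u\|_2^2+\lambda\|\bar u\|_K^2+\lambda\|u_{T+1}\|_K^2\big)=o(\lambda^{2\beta}).\tag{3.6}$$

*Proof.* For nonrandom weights $p_t$ and $g\in\mathcal H_K$,
$$\Big\langle\sum_tp_t(\mathcal LU)_t,g\Big\rangle_K=-\eta\sum_j\langle U_j,\varphi_j\rangle_K,\qquad\varphi_j=\sum_{t>j}p_tP^{t-1-j}g.\tag{3.7}$$
For a single time $t$ and $g=K_x$, we have $\|\varphi_j\|_K\le1$, and $\|\varphi\|_*\le C$ by (3.4). So each of the three variables is a martingale sum with differences at most $C\eta$ and total conditional variance at most $C\eta$. Freedman's inequality gives the first assertions.

Lemma 3 gives the first bound in (3.5). The terms of $\xi_t(x)$ are independent and centred, so
$$|\mathbb E\xi_t(x)^3|\le C\eta^3\sum_j\|\varphi_j\|_2^2\le C\eta^2.$$
By the tail bound, replacing the cube by $F$ changes this by less than any power of $T^{-1}$.

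For general weights, (3.7) and Lemma 3 give
$$\mathbb E\Big\langle\sum_tp_tu_t,g\Big\rangle_K^2\le C\eta\|\varphi\|_*^2.$$
For the average we have $0\le p_t\le2/T$, and the right side is at most $CT^{-1}\langle H(H+\lambda)^{-2}g,g\rangle_K$. Summing over an eigenbasis of $H$ yields
$$\mathbb E\langle(H+\lambda)\bar u,\bar u\rangle_K\le C\mathcal N(\lambda)/T.$$
In the same way, (3.4) gives $\mathbb E\|u_{T+1}\|_K^2\le C\eta\mathcal N(\lambda)$. Now (3.6) follows from (3.1). □

The remaining part of the error is controlled by a deterministic inequality.

**Lemma 5.** *Let $d,g\in\mathcal H_K$ and $\varrho\in L^2$, and let $a$ be a function with values in $[m,M]$. If $d'=d-\eta\big(L_K(ad+\varrho)+\lambda(d-g)\big)$, then*
$$\|d'\|_K^2\le(1-\eta\lambda)\|d\|_K^2+\eta\lambda\|g\|_K^2-m\eta\|d\|_2^2+C\eta\|\varrho\|_2^2.$$

*Proof.* Expanding the square and using $\|L_K\varphi\|_K\le\|\varphi\|_2$, we bound $\|d'\|_K^2-\|d\|_K^2$ by
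$$-2\eta\langle ad+\varrho,d\rangle_2+2\eta^2\|ad+\varrho\|_2^2-2\eta\lambda\langle d-g,d\rangle_K+2\eta^2\lambda^2\|d-g\|_K^2.$$
For small $\eta$, the first two terms total at most $-m\eta\|d\|_2^2+C\eta\|\varrho\|_2^2$. For the last two, use $2\eta\lambda\le1$ and $2\langle d-g,d\rangle_K=\|d\|_K^2-\|g\|_K^2+\|d-g\|_K^2$. □

**Proof of Theorem 2.** Put $w_t=e_t-u_t$. Then $w_1=-f^*$, and the noise cancels in (3.3):
$$w_{t+1}=w_t-\eta\big(L_K(\phi(u_t+w_t)-hu_t-\psi_t)+\lambda(w_t+f^*)\big).\tag{3.8}$$
Let $\sigma$ be the first $t\le T$ with $\|w_t\|_K>B+1$, and let $\sigma=T+1$ if there is none. The event $\{t<\sigma\}$ depends only on the first $t-1$ samples.

For $t<\sigma$ write
$$\phi(u_t+w_t)-hu_t-\psi_t=a_tw_t+\varrho_t.$$
Where $|u_t|\le1$ and $w_t\ne0$, we take for $a_t$ the slope of $\phi_x$ between $u_t$ and $u_t+w_t$. Elsewhere we take $a_t=h$. Then $a_t\in[m,M]$, and (3.2) gives
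$$|\varrho_t|\le C|u_t|^k+|h_3|\big(|u_t^3-F(\xi_t)|+|\mathbb EF(\xi_t)|\big).\tag{3.9}$$
Set $S=\eta\sum_{t<\sigma}\|\varrho_t\|_2^2$. Lemma 5 with $g=-f^*$ yields
$$\max_{t\le\sigma}\|w_t\|_K^2\le B^2+CS,\qquad\eta\sum_{t<\sigma}\|w_t\|_2^2\le C(\lambda\tau+S).\tag{3.10}$$

We claim that
$$\mathbb ES=o(\lambda^{2\beta-1}).\tag{3.11}$$
If $h_3=0$, Lemma 4 gives $\mathbb ES\le C\tau\eta^k$, and (3.1) applies.

Otherwise $k=4$. Where $|\xi_t|,|\zeta_t|,|\chi_t|\le\ell$, we have
$$|u_t^3-F(\xi_t)|\le7\ell^2\big(|\chi_t|+|\zeta_t-\xi_t|\big).$$
By Lemma 4, the complementary event contributes less than any power of $T^{-1}$. Hence (3.5) and (3.9) give
$$\mathbb ES\le C\tau\ell^4\eta^2+C\ell^4\,\mathbb E\sum_{t<\sigma}\eta\|\zeta_t-\xi_t\|_2^2.$$
Up to time $\sigma$, the sequence $\zeta-\xi$ is $\mathcal L$ applied to the martingale differences $(M_j(e_j)-M_j(0))1_{j<\sigma}$. Their conditional mean square norms are at most $C\|e_j\|_2^21_{j<\sigma}$. By orthogonality, (3.4), Lemma 4 and (3.10),
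$$\mathbb E\sum_{t<\sigma}\eta\|\zeta_t-\xi_t\|_2^2\le C\eta\,\mathbb E\sum_{j<\sigma}\eta\|e_j\|_2^2\le C\eta(\tau\eta+\lambda\tau+\mathbb ES).$$
Since $\mathbb ES$ is finite and $\ell^4\eta\to0$, we conclude that
$$\mathbb ES\le C\tau(\log T)^4(\eta^4+\eta^3\lambda).$$
As $\eta^3\lambda\le\eta^4+\lambda^4$, the claim (3.11) follows from (3.1).

Recall that $\lambda^{2\beta-1}\le1$. By (3.10) and (3.11), with probability tending to one we have $\sigma=T+1$ and $S\le\lambda^{2\beta-1}$. Since $x_t$ is independent of $u_t$, Lemma 4 also gives $|u_t(x_t)|\le1$ for all $t\le T$ with probability tending to one. On these events $|e_t(x_t)|\le B+2$ for all $t\le T$, so the clipped iteration coincides with (1.2).

It remains to estimate $w_t$ on these events. Let $b=-\lambda(L_K+\lambda)^{-1}f^*$. Then
$$\|b\|_2\le B\lambda^\beta,\qquad\|b\|_K\le B\lambda^{\beta-1/2},\qquad\lambda(b+f^*)=-L_Kb.$$
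By (3.8), the sequence $d_t=w_t-b$ satisfies the recursion of Lemma 5 with $g=0$ and $\varrho=\varrho_t+(a_t-1)b$. Therefore
$$\|d_{t+1}\|_K^2\le(1-\eta\lambda)\|d_t\|_K^2-m\eta\|d_t\|_2^2+C\eta\big(\lambda^{2\beta}+\|\varrho_t\|_2^2\big).$$
Since $\eta\lambda T=(\log T)^2$, this gives $\|d_t\|_K^2\le C\lambda^{2\beta-1}$ for $t>T/2$. Summing the inequality over $T/2<t\le T$ then gives $\|\bar d\|_2^2\le C\lambda^{2\beta}$.

Together with (3.6), we obtain, with probability tending to one,
$$\|e_{T+1}\|_K^2\le C\lambda^{2\beta-1},\qquad\|\bar e\|_2^2\le C\lambda^{2\beta},\qquad\|\bar e\|_\infty\le B+2.$$
The last bound implies $\mathcal E(\bar f)-\mathcal E(f^*)\le\frac M2\|\bar e\|_2^2$, and the proof is complete. □

## 4 Lower Bound Analysis

The problem in Theorem 3(a) has two coordinates that are learned quickly and one that is learned slowly. Fluctuations of the fast coordinates push the slow one away from its target. We first arrange that this push has the same sign for every schedule.

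Fix labels $y_\pm$ and an open interval $J_0\not\ni0$ on which $A_\pm(v):=\pm V'(y_\pm,v)>0$. If $k=2$, use the labels of Lemma 1(ii), with $v_0\in J_0$. If $k=4$, choose $J_0$ so that $Q$ does not vanish on it.

Put $U=A_++A_-$ and $N=A_+-A_-$, and note that $N'>0$. The law $\nu_v$ with masses $A_\mp(v)/U(v)$ at $y_\pm$ has its risk minimized at $v$. With the derivatives of $V$ evaluated at $v$, define
$$h(v)=\int V''d\nu_v,\qquad\kappa(v)=\int (V')^3d\nu_v=A_+A_-N,\qquad\pi(v)=2\int V'V''d\nu_v=\frac{2A_+A_-U'}U.$$

A *design* is a random triple $(v,a,b)\in J_0\times\mathbb R^2\times\mathbb R$, taking finitely many values, such that $v=\langle a,u^*\rangle$ for a fixed $u^*\in\mathbb R^2$ and
$$\mathbb E[h(v)aa^{\top}]=I,\qquad\mathbb E[h(v)ab]=0,\qquad\mathbb Eb^2>0.\tag{4.1}$$
Given the triple, the label $y$ has law $\nu_v$. For $r=(r_1,r_2)$ put
$$g(r)=V'(y,v+\langle a,r\rangle)\,a,\qquad q(r)=-\mathbb E\big[V'(y,v+\langle a,r\rangle)\,b\big].$$
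Let $\Sigma=\mathbb E[g(0)g(0)^\top]$, which is positive definite, and let $\sigma^2=\operatorname{tr}\Sigma$. On every bounded set,
$$\langle r,\mathbb Eg(r)\rangle\ge c_0|r|^2,\qquad\mathbb Eg(r)=r+O(|r|^2).\tag{4.2}$$
If $k=4$, the last remainder is $O(|r|^3)$ by Lemma 1(i).

**Lemma 6.** *If $k=2$, there is a design with $q(r)=2r_2^2+O(|r|^3)$. If $k=4$, there is a design with*
$$q(r)=3r_2^3+4\alpha_1r_1r_2^3+4\alpha_2r_2^4+O(|r|^5)\tag{4.3}$$
*for which the numbers*
$$\Gamma=-\mathbb E[\kappa(v)a_2^3],\qquad P_1=3\mathbb E[\pi(v)a_1a_2^2]+3\alpha_1\Sigma_{22},$$
$$P_2=3\mathbb E[\pi(v)a_2^3]+3\alpha_1\Sigma_{12}+6\alpha_2\Sigma_{22}$$
*satisfy*
$$\Gamma>0,\qquad P_2>0,\qquad\Gamma P_2\ge2\sigma^2P_1^2.\tag{4.4}$$

*Proof.* Start from a finitely supported pair $(v,\tilde a)$ which has five atoms with a common value $v=v_0$ and distinct values of $\tilde a$. Orthonormalize the random variables $v,\tilde a$, in this order, with the weight $h(v)$. This gives $a_1,a_2$, and $a_1$ has a common value $\bar a$ on the five atoms.

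Let $b$ vanish off these atoms. By the Vandermonde determinant, the numbers $m_j=-\mathbb E[ba_2^j]$, $0\le j\le4$, can be prescribed freely. Take $m_0=m_1=0$, which gives the second condition in (4.1). With $\phi(w)=\int V'(y,v_0+w)\,d\nu_{v_0}$ we have
$$q(r)=\sum_{j=2}^4\frac{m_j}{j!}\,\phi^{(j)}(\bar ar_1)\,r_2^j+O(|r|^5).$$
If $k=2$, Lemma 1(ii) says that $\phi''(0)\neq0$, and we take $m_2=4/\phi''(0)$.

Let $k=4$. From $\phi''(w)=Q(v_0+w)\phi(w)$ we get
$$\phi'''(0)=Q(v_0)h(v_0)\neq0,\qquad\phi^{(4)}(0)=2Q'(v_0)h(v_0).$$
The choice $m_2=0$, $m_3=18/\phi'''(0)$ gives (4.3) with
$$\alpha_1=\frac{3\bar a\,\phi^{(4)}(0)}{4\phi'''(0)},\qquad\alpha_2=\frac{m_4\,\phi^{(4)}(0)}{96}.$$
To obtain (4.4) we distinguish two cases.

*Case 1: $Q$ is not constant on $J_0$.* Since $N$ has at most one zero, we can choose $v_0$ with $Q'(v_0)\kappa(v_0)\neq0$. Use only the five atoms, and let the third central moment of $\tilde a$ have the sign opposite to that of $\kappa(v_0)$. Then $\Gamma>0$. By the choice of $m_4$, we can make $P_2$ as large as we wish without changing $\Gamma$, $P_1$ or $\sigma^2$.

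*Case 2: $Q$ is a nonzero constant on $J_0$.* Now $\alpha_1=\alpha_2=0$. We claim that the vectors $(\pi(v),\kappa(v))$, $v\in J_0$, span $\mathbb R^2$.

Suppose not. Since $\kappa\not\equiv0$, we then have $U'/U=cN$ for some real $c$. We also have $U''=QU$ and $N''=QN$. Differentiating $U'/U=cN$ gives
$$cN'=Q-c^2N^2,$$
so $c\ne0$. Differentiating again gives $N(Q+2cN')=0$. Thus $N'$ is constant, and then the displayed identity makes $N^2$ constant. This contradicts $N'>0$ and proves the claim.

We can therefore find $v_1,v_2\in J_0$ and real $s_1,s_2$ with
$$s_1^3\pi(v_1)+s_2^3\pi(v_2)=1,\qquad s_1^3\kappa(v_1)+s_2^3\kappa(v_2)=-1.$$
Give mass $n^{-5}$ to each of the points $(v_j,n^2s_j)$, $j=1,2$. Divide the remaining mass equally among the points $(v_0,i)$, $i=-2,\dots,2$, where $v_0\in J_0\setminus\{v_1,v_2\}$. Then
$$\mathbb E[\pi(v)\tilde a^3]=-\mathbb E[\kappa(v)\tilde a^3]=n.$$
The two rare points contribute only $O(1/n)$ to moments of degree at most two in $\tilde a$. Hence the coefficients of the orthonormalization converge as $n\to\infty$. Both $\Gamma$ and $P_2$ grow like positive multiples of $n$, while $P_1$ and $\sigma^2$ stay bounded. So (4.4) holds for large $n$. □

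Fix this design and put $R^2=|u^*|^2+2$. The next lemma expresses the push as a one-step inequality.

**Lemma 7.** *There are $c,C,\bar\eta>0$ with the following property. For any $\eta_1,\dots,\eta_T\in[0,\bar\eta]$ there are polynomials $W_1,\dots,W_{T+1}$ of degree at most six such that*
$$\eta_tq(r)+\mathbb EW_{t+1}(r-\eta_tg(r))-W_t(r)\ge c\,\eta_t^{1+k/2}\qquad(|r|\le R).\tag{4.5}$$
*The coefficients of $W_t$ are bounded by $C$, and those of $W_{t+1}-W_t$ by $C\eta_t$.*

*Proof.* Write $\eta=\eta_t$ and $\mathcal DW=\mathbb EW_{t+1}(r-\eta g(r))-W_t(r)$.

For $k=2$ take $W_t=r_2^2-c_1|r|^2-A|r|^4$ with $c_1=\Sigma_{22}/(2\sigma^2)$. Expand $\eta q+\mathcal DW$ in powers of $\eta$. By (4.2), the coefficient of $\eta$ is at least
$$-C|r|^3+2c_0c_1|r|^2+4c_0A|r|^4,$$
which is at least $c_0c_1|r|^2$ for large $A$. The coefficient of $\eta^2$ is $\Sigma_{22}/2+O(|r|)$. Since $C\eta^2|r|\le c_0c_1\eta|r|^2+C'\eta^3$, we obtain (4.5) for small $\bar\eta$.

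Let $k=4$. Write $\mathrm{Err}$ for any term that is $O(\eta|r|^5+\eta^{7/2})$. By Young's inequality, this includes $\eta^2|r|^3$, $\eta^3|r|$ and $\eta^4$. Put
$$\Psi=r_2^3+\alpha_1r_1r_2^3+\alpha_2r_2^4.$$
By (4.3) and $\mathbb Eg(r)=r+O(|r|^3)$, we have $q-\langle\nabla\Psi,\mathbb Eg\rangle=O(|r|^5)$. Moreover,
$$\mathbb E[g(r)g(r)^\top]=\Sigma+\mathbb E[\pi(v)\langle a,r\rangle aa^\top]+O(|r|^2).$$
Expansion in $\eta$ therefore gives
$$\eta q+\mathcal D\Psi=3\Sigma_{22}\eta^2r_2+\eta^2(P_1r_1r_2+P_2r_2^2)+\Gamma\eta^3+\mathrm{Err}.\tag{4.6}$$

The term linear in $r_2$ has no fixed sign. We remove it using the future step sizes, which are not random. Define
$$\theta_{T+1}=0,\qquad\theta_t=(1-\eta_t)\theta_{t+1}+\eta_t^2.$$
Then $0\le\theta_t\le\bar\eta$ and $|\theta_{t+1}-\theta_t|\le\eta_t$. We have
$$\mathcal D(\theta_tr_2)=-\eta^2r_2+O(\eta\theta_{t+1}|r|^3),\qquad\theta_{t+1}|r|^3\le\theta_{t+1}^{5/2}+|r|^5.$$
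By convexity,
$$\mathcal D(\theta_t^{5/2})=\theta_{t+1}^{5/2}-\theta_t^{5/2}\ge\eta\theta_{t+1}^{5/2}-\eta^{7/2}.$$
Consequently, for a large constant $A_1$,
$$\mathcal D\big(3\Sigma_{22}\theta_tr_2+A_1\theta_t^{5/2}\big)\ge-3\Sigma_{22}\eta^2r_2+\mathrm{Err}.\tag{4.7}$$

Next let $c_1=\Gamma/(16\sigma^4)$. By (4.4),
$$P_1r_1r_2+P_2r_2^2\ge-\frac{P_1^2}{4P_2}r_1^2\ge-2c_1\sigma^2|r|^2.$$
A direct expansion gives
$$\mathcal D(-c_1|r|^4)\ge4c_1\eta|r|^4-6c_1\sigma^2\eta^2|r|^2+\mathrm{Err}.\tag{4.8}$$
Since $8\sigma^2\eta^2|r|^2\le2\eta|r|^4+8\sigma^4\eta^3$, the sum of (4.6), (4.7) and (4.8) is at least
$$2c_1\eta|r|^4+\tfrac12\Gamma\eta^3-C_1\big(\eta|r|^5+\eta^{7/2}\big).$$

Finally, (4.2) gives $\mathcal D(-|r|^6)\ge6c_0\eta|r|^6-C(\eta^2|r|^4+\eta^6)$. Choose $A_2$ so large that $c_1|r|^4+6c_0A_2|r|^6\ge C_1|r|^5$. Then
$$W_t=\Psi+3\Sigma_{22}\theta_tr_2+A_1\theta_t^{5/2}-c_1|r|^4-A_2|r|^6$$
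satisfies (4.5) with $c=\Gamma/4$, provided $\bar\eta$ is small. □

We now turn the design into a learning problem. Let $\Lambda=1+2\beta/k$, let $\varepsilon,c_2>0$ be small constants, and put
$$\delta=c_2T^{-\beta/\Lambda},\qquad\mu=\delta^{1/\beta},\qquad a^\delta=a+\frac{2\delta b\,u^*}{|u^*|^2},\qquad x=\varepsilon(a^\delta,\sqrt\mu\,b)\in\mathbb R^3.$$
A linear function of $x$ can be written as $f(x)=\langle a^\delta,u\rangle+bz$, and then $\|f\|_K^2=\varepsilon^{-2}(|u|^2+z^2/\mu)$. The target function $f^*(x)=v$ corresponds to $(u,z)=(u^*,-2\delta)$.

Set $\gamma_t=\eta_t\lambda_t\in[0,1]$, and from now on write $\eta_t$ for $\varepsilon^2\eta_t$. With $V'_t=V'(y_t,f_t(x_t))$, the algorithm reads
$$u_{t+1}=(1-\gamma_t)u_t-\eta_tV'_t\,a^\delta,\qquad z_{t+1}=(1-\gamma_t)z_t-\mu\eta_tV'_t\,b,\tag{4.9}$$
where $(a^\delta,b)$ belongs to the $t$-th sample. Put $r^{(t)}=u_t-u^*$ and $e_t=z_t+2\delta$.

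**Lemma 8.** *There is $e_0>0$ such that, for sufficiently small $\varepsilon$ and large $T$, with probability at least $3/4$ we have $|r^{(t)}|\le R$ and $|e_t|\le e_0$ for all $t\le T+1$.*

*Proof.* Stop the process when it leaves this region, and consider the two sequences
$$\Phi_t=|r^{(t)}|^2\qquad\text{and}\qquad\Phi_t=|r^{(t)}|^2+e_t^2/\mu.$$
Assign to them the thresholds $\Phi_*=R^2-1$ and $\Phi_*=R^2+e_0^2/(2\mu)$ respectively. For large $T$ we have $\Phi_1\le\Phi_*-1$ in both cases. An exit from the region forces one of the two sequences above $\Phi_*+1$.

Before the exit, (4.9) and convexity give
$$\Phi_{t+1}\le(1-\gamma_t)\Phi_t+\gamma_t\Phi_1+C\eta_t\gamma_t+C\eta_t^2-2\eta_tX_t.$$
Here $X_t=V'_t\langle a^\delta,r^{(t)}\rangle$ in the first case and $X_t=V'_t\cdot(f_t-f^*)(x_t)$ in the second. In both cases $|X_t|\le C$, and the constants do not depend on $\varepsilon$.

Suppose $\Phi_t\ge\Phi_*$. In the first case $|r^{(t)}|\ge1$, so by (4.2) the conditional mean of $X_t$ is at least $c_0-C(e_0+\delta)$. We fix $e_0$ so that this exceeds $c_0/2$. In the second case $e_t^2\ge e_0^2/2$, and the conditional mean is at least $ce_0^2$ by (4.1) and $V''>0$.

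Thus, for small $\varepsilon$, an increment of $\Phi$ above the threshold is at most $\eta_t$ times a bounded variable with conditional mean at most $-c$. A step from below the threshold ends below $\Phi_*+1/2$.

From time $t$ on, all step sizes are at most $\bar\eta_t=\varepsilon^2\eta_0/\log(t+1)$. Hence, for a small constant $c'$, the sequence $\exp(c'\Phi_j/\bar\eta_t)$, $j\geq t$, is a supermartingale during an excursion above $\Phi_*$ that begins at time $t$. By the maximal inequality, this excursion reaches $\Phi_*+1$ with probability at most
$$\exp\Big(-\frac{c'}{2\bar\eta_t}\Big)=(t+1)^{-c'/(2\varepsilon^2\eta_0)}.$$
For small $\varepsilon$, the sum over $t$ and over both sequences is at most $1/4$. □

**Proof of Theorem 3(a).** Fix $\varepsilon$ so small that $|x|\le1$ and Lemmas 7 and 8 apply.

We first check that the problem belongs to $\mathcal P(\beta,0,B)$. Clearly $\mathcal N(\lambda)\le3$. By (4.1), the matrix $\mathbb E[xx^\top]$ lies between two positive constant multiples of $\operatorname{diag}(1,1,\mu)$. The power $1-2\beta\in[-1,0]$ reverses the order of positive matrices, so
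$$\|L_K^{-\beta}f^*\|_2^2=\langle L_K^{1-2\beta}f^*,f^*\rangle_K\le C\big(1+\delta^2\mu^{-2\beta}\big)=2C.$$

Next we show that $z_t$ is unlikely to fall below $-\delta$. Add a large common constant to the polynomials $W_t$, and set
$$S_t=z_t/\mu+W_t(r^{(t)}).$$
Consider a time at which the process is in the region of Lemma 8 and $z_t\ge-\delta$. Write $r=r^{(t)}$ and $\eta=\eta_t$.

If $z_t>\delta$, then (4.9) gives $S_{t+1}\ge0$, because of the added constant.

If $|z_t|\le\delta$, then $V'_t=V'(y,v+\langle a,r\rangle)+O(\delta)$ and $r^{(t+1)}=r-\eta g(r)+O(\gamma_t+\eta\delta)$. The added constant absorbs the term $O(\gamma_t)$, and we obtain
$$S_{t+1}\ge(1-\gamma_t)S_t+D_t,$$
where
$$D_t=-\eta\,bV'(y,v+\langle a,r\rangle)+W_{t+1}(r-\eta g(r))-W_t(r)-C\eta\delta.$$
By Lemma 7, $|D_t|\le C\eta$ and $\mathbb E_tD_t\ge c\eta^{1+k/2}-C\eta\delta$, where $\mathbb E_t$ denotes expectation given the past.

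Put $\vartheta=c_3\delta^{1-2/k}$ and write $\eta=\delta^{2/k}p$. Using $e^{-w}\le1-w+w^2$ for $|w|\le1$, we find
$$\mathbb E_te^{-\vartheta D_t}\le1+c_3\delta^2\big(-c\,p^{1+k/2}+Cp+Cc_3p^2\big).$$
For small $c_3$, the bracket is bounded above uniformly in $p\ge0$. In both cases, therefore, $Z_t=e^{-\vartheta S_t}$ satisfies
$$\mathbb E_tZ_{t+1}\le(1+C\delta^2)(Z_t+1).$$

Stop the process at time $T+1$, at its exit from the region, or when $z_t<-\delta$, whichever comes first. Since $Z_1\le1$, the stopped value of $Z$ has mean at most $(T+1)e^{CT\delta^2}$. If $z_t<-\delta$ occurs inside the region, this value is at least $e^{\vartheta\delta/\mu-C}$. Now
$$\vartheta\delta/\mu=c_3c_2^{-\Lambda/\beta}\,T\delta^2.$$
For small $c_2$, Markov's inequality bounds the probability of this event by $CTe^{-T\delta^2}$. This tends to zero, because $\Lambda>2\beta$ makes $T\delta^2$ a positive power of $T$.

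By Lemma 8, with probability at least $1/2$ all iterates lie in the convex set
$$\{|u-u^*|\le R,\quad\delta\le z+2\delta\le e_0\}.$$
Every $f$ in this set satisfies
$$\mathcal E(f)-\mathcal E(f^*)\ge c\|f-f^*\|_2^2\ge c'\delta^2,\qquad\|f-f^*\|_K^2\ge\delta^2/\mu.$$
These are the inequalities (2.3). □

**Proof of Theorem 3(b).** We use Assouad's method [18]. Let $\mu=T^{-1/(2\beta+s)}$, $n=\lfloor\mu^{-s}\rfloor$ and $X=\{0,1,\dots,n\}$. Give mass $1/2$ to the point $0$ and mass $1/(2n)$ to each other point. Put
$$K(i,j)=\tfrac12\big(1+n\mu\,1_{i=j\ge1}\big).$$
Then $K(i,i)\le1$ and
$$\|f\|_K^2=2f(0)^2+\frac2{n\mu}\sum_{i=1}^n(f(i)-f(0))^2.\tag{4.10}$$
The operator $L_K$ is the sum of an operator of rank one and $\mu/4$ times a projection. Hence
$$\mathcal N(\lambda)\le1+n\min\{1,\mu/\lambda\}\le2\lambda^{-s}.$$

Fix $v_0\in J_0$ and let $\Delta=c\mu^\beta$. For $\iota\in\{0,1\}^n$ set $f^*(0)=v_0$ and $f^*(i)=v_0+\Delta\iota_i$, with label law $\nu_{f^*(x)}$ at $x$. The constant function $1$ equals $L_K(4\cdot1_{\{0\}})$, and (4.10) gives $\|L_K^{-1}\|\le C/\mu$. Thus $\|L_K^{-\beta}f^*\|_2\le C$.

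Changing one coordinate of $\iota$ changes the law of the sample by at most $CT\Delta^2/n\le2Cc^2$ in relative entropy. For small $c$, Pinsker's inequality bounds the total variation distance by $1/10$. By Le Cam's two point argument [13], under the uniform prior every estimate of $\iota$ has at least $0.45n$ wrong coordinates on average. For some $\iota$, it therefore has at least $n/4$ wrong coordinates with probability at least $1/4$.

Apply this to the estimate obtained by comparing $f(i)-f(0)$ with $\Delta/2$. At each wrong coordinate,
$$|(f-f^*)(i)-(f-f^*)(0)|\ge\Delta/2.$$
Then (4.10) gives $\|f-f^*\|_K^2\ge\Delta^2/(8\mu)$. Also $|f-f^*|\ge\Delta/4$ on a set of mass at least $1/8$. By convexity and $V''>0$, this gives $\mathcal E(f)-\mathcal E(f^*)\ge c'\Delta^2$. Hence (2.3) holds with $\Lambda=2\beta+s$. □
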